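# Dead-Zone and Shifted-Gramian Implementations of Minimum-Energy Leader Following: Critical Depth and Spectral Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed law of Chung and Kia steers heterogeneous linear followers on an acyclic digraph to each sampled state of a leader with minimum energy. Its gain is infinite at the start of every sampling interval. Two remedies accompany it: a dead zone of length $\delta$, and a Gramian started $\delta$ early. We ask whether the resulting arrival error vanishes with $\delta$. For generic single-input followers of order $n\ge2$ on an acyclic digraph, the dead-zone error vanishes up to depth two, has a nonzero limit at depth three, and diverges from depth four on, at a rate that we determine. The shifted Gramian fails one level earlier. A family of such single-input models works on every acyclic digraph if and only if its members share a flag of subspaces defined by their Gramians. For homogeneous followers with any number of inputs, we give a necessary and sufficient spectral test on every digraph whose global sink is the leader, cycles included. Finally, for generic single-input followers of order $n\ge2$ on a digraph with a cycle but no bidirectional edge, the error grows exponentially in $\delta^{1-n}$.

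## I. Introduction

A follower that cannot sense the leader can still learn its destination from the motion of a neighbor. Chung and Kia [1] use this idea to make every follower in an acyclic network apply its own minimum-energy input. The destination is recovered by inverting a Gramian over the time elapsed since the last sample. This inverse is unbounded, so an implementation has to modify it. Remark 4.2 of [1] proposes two modifications and anticipates some loss of arrival accuracy. This paper asks whether the loss disappears as the modification is made smaller.

*Literature review*: The law was introduced for homogeneous followers in [2] and extended to heterogeneous ones in [1]. Both papers assume an acyclic digraph, and we know of no analysis of the modified law. Gramian-based protocols for specified-time consensus on digraphs appear in [3]. Gains that become infinite at the *terminal* time are standard in prescribed-time control [4], and their limitations under noise and gain constraints are studied in [5], [6]. Here the singularity is at the *initial* time, so the error made in removing it passes through the singular gains of all downstream followers. String instability [7] and scale fragility [8] concern networks of growing size, whereas our networks are fixed and can be very small.

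We borrow the reduction of a homogeneous network to one Nyquist test per graph eigenvalue from [9]. The operator linking two identical followers generalizes the Cesàro operator [10], and the all-pass product associated with it is known from the theory of Müntz transforms [11]. The number $1/2$ in Corollary 4.1 parallels the gain margin used in Riccati-based synchronization [12].

*Statement of contributions*: Call an implementation *consistent* if its arrival error tends to zero with $\delta$ for all initial states and targets. For both implementations we obtain:

1. The exact order of each follower's error when it does not vanish, for generic single-input followers of order $n\ge2$ on any acyclic digraph (Theorem 4.1).
2. A characterization of the families of such single-input models that are consistent on all acyclic digraphs (Theorem 4.2).
3. A characterization of consistency for homogeneous followers on all digraphs whose global sink is the leader (Theorem 4.3). This extends the law beyond acyclic networks.
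4. The exact exponential rate of divergence for single-input followers of order $n\ge2$ when a mismatch matrix has an eigenvalue off the imaginary axis (Theorem 4.4).

The theorem of [1] on the unmodified law is not affected.

*Organization*: Sections II and III fix the notation and the problem. Section IV states the results, Section V applies them, and Section VI concludes. Appendix A contains the proofs for acyclic digraphs and Appendix B those for general digraphs.

## II. Notations

*Notation*: We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the all-ones vector. Coordinates of $\mathbb R^n$ are numbered $0,\dots,n-1$, with unit vectors $\iota_l$. We set
$$p(t)=(1,t,\dots,t^{n-1})^\top,\qquad D(t)=\operatorname{Diag}(p(t)),\qquad H=\int_0^1pp^\top d\sigma .$$
Thus $H$ is the Hilbert matrix. A property of the follower models is *generic* if it holds outside the zero set of a nonzero real-analytic function of their entries. It then holds on an open dense set of full measure.

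*Graph theoretic notations and definitions*: The leader is node $0$. The followers $1,\dots,N$ form a digraph $\mathcal G$ without self-loops. An edge $i\to j$ means that $i$ observes $j$. The leader is always a global sink: it observes nobody, and every follower has a path to it.

For followers $i,j$, let $w_{ij}$ be the reciprocal of the number of nodes that $i$ observes (leader included) if $i\to j$, and zero otherwise. The matrix $W=[w_{ij}]$ is substochastic, and $\rho(W)<1$ because the leader is a global sink. If $\mathcal G$ is acyclic, the *depth* $d_i$ is the number of edges in a longest path from $i$ to the leader.

## III. Problem definition

The followers obey $\dot x_i=A_ix_i+B_iu_i$, with $x_i\in\mathbb R^n$ and $(A_i,B_i)$ controllable. Fix a sampling interval $[0,T]$. Follower $i$ must reach $x_0(0)-F_{i0}$ at time $T$, where $F_{i0}$ is its offset. Put
$$b_i(t)=e^{A_i(T-t)}B_i,\quad G_i=\int_0^Tb_ib_i^\top dt,\quad c_i=G_i^{-1}b_i,\quad M_i(t)=\int_0^tc_ic_i^\top ds,$$
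and $\xi_i=x_0(0)-F_{i0}-e^{A_iT}x_i(0)$. The minimum-energy input is $c_i^\top\xi_i$. The stacked vector $\xi$ ranges over $\mathbb R^{nN}$ as the initial states vary.

In this notation the law of [1, Theorem 4.1] reads
$$u_i=c_i^\top\Big(\xi_i+\sum_jw_{ij}(z_j-\xi_j)\Big),\tag{1}$$
$$z_j(t)=M_j(t)^{-1}G_j^{-1}e^{A_j(T-t)}\big(x_j(t)-e^{A_jt}x_j(0)\big)=M_j(t)^{-1}\int_0^tc_ju_j\,ds.\tag{2}$$
A follower that does not observe the leader needs only the differences $\xi_i-\xi_j$, which do not involve $x_0$. On any digraph, $u_i=c_i^\top\xi_i$ and $z_i\equiv\xi_i$ solve (1)–(2).

We formalize the two remedies of [1, Remark 4.2] as follows.

* **(D) Dead zone.** Set $z_j=0$ on $[0,\delta]$ and use (2) afterwards.
* **(S) Shifted Gramian.** In (2), replace $M_j(t)$ by $\int_{-\delta}^tc_jc_j^\top ds$.

Both have bounded gains, and hence a unique closed-loop solution. The arrival error
$$E_i(\delta)=x_i(T)-x_0(0)+F_{i0}$$
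is linear in $\xi$. An implementation is *consistent* if $E(\delta)\to0$ as $\delta\to0$ for every $\xi$. Our objective is to decide when this holds.

## IV. Main result

We first put both implementations in one form. Let $v_i=u_i-c_i^\top\xi_i$, and set
$$(\eta,\zeta)=(0,(W\otimes I)\xi)\ \text{ for (D)},\qquad(\eta,\zeta)=(\delta,\xi)\ \text{ for (S)}.$$

**Lemma 4.1 (Error system).** Extend $u_i$ by zero to $[-\eta,0]$ and move the time origin to $-\eta$. In this clock, $b_i,c_i$ denote the shifted functions, $M_i(t)=\int_0^tc_ic_i^\top ds$, and the final time is $T'=T+\eta$. Let $k_{ij}(t,s)=c_i(t)^\top M_j(t)^{-1}c_j(s)$. Then
$$v_i=-c_i^\top\zeta_i\ \text{ on }[0,\delta],\qquad v_i(t)=\sum_jw_{ij}\int_0^tk_{ij}(t,s)v_j(s)\,ds\ \text{ on }(\delta,T'].\tag{3}$$
The functions $e_i=M_i^{-1}\int_0^tc_iv_i\,ds$ satisfy
$$\dot e_i=M_i^{-1}c_ic_i^\top\Big(\sum_jw_{ij}e_j-e_i\Big),\qquad e_i(\delta)=-\zeta_i,\tag{4}$$
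and $E_i=\int_\eta^{T'}b_iv_i\,dt=G_iM_i(T')e_i(T')+O(\delta)$.

*Proof.* In both cases $z_j-\xi_j=e_j$ for $t>\delta$, so (1) gives (3). Differentiating $M_ie_i$ gives (4). The last formula is variation of constants, since $c_i^\top\xi_i$ reaches the target exactly. $\square$

For single-input followers, controllability makes the matrix
$$C_i=\big[\,c_i(0),\ \dot c_i(0),\ \dots,\ c_i^{(n-1)}(0)/(n-1)!\,\big]$$
invertible. In this section it is computed in the original clock. Define the *mismatch*
$$\gamma_{ij}=\iota_{n-1}^\top C_j^{-1}c_i(0).$$
Call two models *aligned* if they have the same flag of subspaces
$$G_i^{-1}e^{A_iT}\operatorname{span}\{B_i,A_iB_i,\dots,A_i^lB_i\},\qquad l=0,\dots,n-2.$$
Equivalently, $C_j^{-1}C_i$ is upper triangular.

**Theorem 4.1 (Critical depth).** Let $\mathcal G$ be acyclic and let the followers be single-input of order $n\ge2$. Put $h_i=d_i-2$ for (D) and $h_i=d_i-1$ for (S). For $h\ge1$ let
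$$\varepsilon_h(\delta)=\begin{cases}1,&h=1,\\ \log(1/\delta),&h=2\text{ and }n=2,\\ \delta^{\,1-(h-1)(n-1)},&\text{otherwise.}\end{cases}$$

(a) If $h_i\le0$, then $E_i=O(\delta)$.

(b) If $h_i\ge1$, there is a matrix $L_i$ such that $E_i(\delta)/\varepsilon_{h_i}(\delta)\to L_i\xi$ for every $\xi$.

(c) For generic followers, every such $L_i$ is nonzero.

Hence, for generic followers, (D) is consistent if and only if all depths are at most two, and (S) is consistent if and only if all depths equal one.

The next theorem identifies the models that escape this failure at every depth.

**Theorem 4.2 (Models that work on every acyclic digraph).** Fix $T$ and a family of controllable single-input models of order $n\ge2$. Either implementation is consistent for all acyclic networks built from the family if and only if the models are pairwise aligned. More precisely:

(a) If they are aligned, then $E_i=O\big(\delta\log^{\max(h_i,0)}(1/\delta)\big)$, and $u_i$ converges in $L^2$ to the minimum-energy input.

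(b) Suppose models $\alpha$ and $\beta$ are not aligned. Behind the leader, form a chain of two followers of model $\beta$ for (D), or one for (S), and then sufficiently many of model $\alpha$. Then $|E(\delta)|\to\infty$ for some $\xi$.

We now allow cycles. For an integer $\nu\ge1$ and $\lambda\in\mathbb C$, define the monic polynomial
$$\chi_{\nu,\lambda}(\mu)=\lambda\prod_{l=0}^{\nu-1}(\mu-l)+(1-\lambda)\prod_{l=1}^{\nu}(\mu+l).$$

**Theorem 4.3 (Homogeneous followers on any digraph).** Let all followers share a controllable pair $(A,B)$ with any number of inputs. Let $\mu^*$ be the largest real part of a root of $\chi_{\nu,\lambda}$, over the positive controllability indices $\nu$ of $(A,B)$ and the eigenvalues $\lambda$ of $W$. Either implementation is consistent if and only if $\mu^*<0$.

Moreover, $E=O(\delta+\delta^{-\mu^*-\epsilon})$ for every $\epsilon>0$. If $\mu^*\ge0$, then $\limsup_{\delta\to0}\delta^{\mu^*}|E(\delta)|>0$ for some $\xi$.

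For $\nu\ge2$, let $\omega_\nu>0$ be the unique solution of
$$\vartheta_\nu(\omega):=\arctan\frac\nu\omega+2\sum_{l=1}^{\nu-1}\arctan\frac l\omega=\pi .$$
Set $\rho_\nu=\big(1+\omega_\nu/\sqrt{\omega_\nu^2+\nu^2}\big)^{-1}$ and $\rho_1=1$.

**Corollary 4.1 (Spectral thresholds).** In Theorem 4.3, let $\nu$ be the largest controllability index. The condition $\rho(W)<\rho_\nu$ is necessary for consistency. It is also sufficient if $W$ has real spectrum, as it does when $\mathcal G$ is undirected. The thresholds decrease in $\nu$, and
$$\rho_2=\frac34,\qquad\rho_3=\frac{49-\sqrt{241}}{54}\approx0.620,\qquad\rho_\nu=\frac12+\frac{\pi^2+o(1)}{8\nu^2}.$$
A digraph gives consistency for homogeneous followers of every order if and only if $\rho(W)\le1/2$.

**Theorem 4.4 (Heterogeneous cycles).** Let the followers be single-input of order $n\ge2$. Suppose $\Gamma=[w_{ij}\gamma_{ij}]$ has an eigenvalue off the imaginary axis. Then the largest real part $\gamma^*$ of its eigenvalues is positive. For either implementation and every $\xi$ outside a proper subspace,
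$$\lim_{\delta\to0}\delta^{n-1}\log|E(\delta)|=\frac{\kappa\gamma^*}{n-1},\qquad\kappa=\frac{(2n-1)!}{((n-1)!)^2}.$$
The hypothesis holds generically if $\mathcal G$ has a cycle and no two followers observe each other.

**Remark 4.1 (Cause of the failure).** Remark 4.2 of [1] treats the product defining $z_j$ as tending to zero at the start of the interval. Along the ideal solution, however, $z_j\equiv\xi_j$. The dead zone therefore creates an input error of order one on $[0,\delta]$.

By (2), the next follower makes a least-squares fit to this error. Near $t=\delta$, the coefficient of $t^{n-1}$ in the fit has order $\delta^{1-n}$. An aligned follower multiplies this coefficient by $O(t^{n-1})$, which is harmless. A generic follower multiplies it by the nonzero constant $\gamma_{ij}$. Since generic teams are dense, the failure occurs arbitrarily close to any homogeneous single-input team of order $n\ge2$.

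**Remark 4.2 (Many sampling intervals).** Consistency means that the norm of the linear map $\xi\mapsto E(\delta)$ tends to zero. Suppose the sampling period is constant and the targets are bounded. The next value of $\xi_i$ is then a bounded vector minus $e^{A_iT}E_i$. By a geometric series, consistency makes the arrival errors tend to zero uniformly over all intervals.

## V. Demonstrative examples

### A. A chain of three followers

Take $3\to2\to1\to0$, $T=\pi$ and implementation (D). Followers 1 and 2 obey $\ddot y=u$, and follower 3 obeys $\ddot y+y=u$. Then $b_3=(\sin t,-\cos t)^\top$ and $c_3=\frac2\pi b_3$.

Let $\xi_1=-(\pi^2/2,\pi)^\top$, so that $v_2$ is the indicator of $[0,\delta]$. For $t\ge\delta$,
$$e_2(t)=\Big(\frac{4\delta}t-\frac{3\delta^2}{t^2}\Big)\begin{bmatrix}\pi^2/2\\ \pi\end{bmatrix}-\Big(\frac{6\delta}{t^2}-\frac{6\delta^2}{t^3}\Big)\begin{bmatrix}\pi^3/6\\ \pi^2/2\end{bmatrix}.$$
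The first coefficient tends to zero in $L^1$. The second concentrates at $t=0$ with total mass tending to $3$. Hence
$$E_3=\int_\delta^\pi b_3c_3^\top e_2\,dt+O(\delta)\ \longrightarrow\ (0,-3\pi)^\top.$$
Shortening the dead zone does not remove the velocity error.

### B. The mass-spring-damper team of Chung and Kia

In [1, Section V-A], $T=1$, and the path $7\to5\to3$ runs through depths $4,3,2$. For $n=2$, we have $\gamma_{ij}\ne0$ exactly when the lines $c_i(0)^\perp$ and $c_j(0)^\perp$ differ.

Each line consists of the targets whose minimum-energy input starts at zero. For stiffness $k$ and damping $b$ per unit mass, it is therefore spanned by $(y(1),\dot y(1))$, where
$$y^{(4)}+(2k-b^2)\ddot y+k^2y=0,\qquad y(t)=t^3/6+O(t^5).$$
The Taylor series gives $y(1)/\dot y(1)\approx0.339,\ 0.349,\ 0.334$ for followers $3,5,7$. Thus $\gamma_{53}\gamma_{75}\ne0$.

Under (D), a single path determines each of $L_5$ and $L_7$, and both are nonzero by Lemma A.2 below. For almost every $\xi$, follower 5 keeps a nonzero bias and the error of follower 7 grows like $\log(1/\delta)$. The three lines are close, so the effect need not be visible at moderate $\delta$.

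### C. Homogeneous followers with mutual sensing

Let two followers observe each other, with only one observing the leader. Then $\rho(W)=1/\sqrt2$, which lies between $\rho_3$ and $\rho_2$. Both implementations are consistent for double integrators, and neither is for triple integrators.

For an undirected path of three followers with one end observing the leader, $\rho(W)=\sqrt3/2$. Double integrators now fail, with $\mu^*=\sqrt3-3/2$.

## VI. Conclusion

The ideal law of [1] is exact on every acyclic digraph, but its two proposed implementations need not approximate it. For single-input models, consistency on all acyclic digraphs is equivalent to alignment. For homogeneous followers, acyclicity can be replaced by an exact spectral condition. We have not treated heterogeneous multi-input teams, or heterogeneous cyclic networks in which all eigenvalues of $\Gamma$ lie on the imaginary axis.

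## References

[1] Y.-F. Chung and S. S. Kia, "Distributed leader following of an active leader for linear heterogeneous multi-agent systems," arXiv:1909.08008, 2019.

[2] Y.-F. Chung and S. S. Kia, "Distributed minimum energy leader-follower algorithm for multi-agent systems with an active non-homogenous leader," *European Control Conference*, 2019.

[3] Y. Zhao, Y. Liu, G. Wen, W. Ren, and G. Chen, "Designing distributed specified-time consensus protocols for linear multiagent systems over directed graphs," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[4] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[5] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 2023.

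[6] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[7] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[9] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[10] A. Brown, P. R. Halmos, and A. L. Shields, "Cesàro operators," *Acta Sci. Math. (Szeged)*, vol. 26, 1965.

[11] L. Alili and C.-T. Wu, "Müntz linear transforms of Brownian motion," *Electron. J. Probab.*, vol. 19, 2014.

[12] H. Zhang, F. L. Lewis, and A. Das, "Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback," *IEEE Trans. Automat. Control*, vol. 56, 2011.

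[13] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

## Appendix A

We use the clock of Lemma 4.1 and put $r=n-1$. Unless stated otherwise, $C_i$ and $\gamma_{ij}$ are computed from the shifted functions. All expansion coefficients below depend continuously on $\eta\in[0,1]$, and all estimates are uniform in $\eta$. We may therefore set $\eta=0$ or $\eta=\delta$ at the end.

Let $q=\iota_r^\top H^{-1}p$. Its moments of orders $0,\dots,r-1$ vanish, and its moment of order $r$ is one. The function $\hat q(\mu)=\int_0^1\sigma^\mu q\,d\sigma$ is rational, with denominator $(\mu+1)\cdots(\mu+n)$ and numerator of degree at most $r$. Hence
$$\hat q(\mu)=\kappa\,\frac{\mu(\mu-1)\cdots(\mu-r+1)}{(\mu+1)\cdots(\mu+n)}.\tag{A.1}$$
The residue at $-1$ gives $q(0)\ne0$, and the behavior at infinity gives $q(1)=\kappa$.

**Lemma A.1 (Kernel expansion).** For $0\le s\le t\le T'$ with $t>0$,
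$$k_{ij}(t,s)=t^{-n}\big(\gamma_{ij}q(s/t)+O(t)\big),\tag{A.2}$$
$$b_i(t)k_{ij}(t,s)=\sum_{l=0}^rt^{-1-l}a_l(s/t)+\varrho(t,s/t).\tag{A.3}$$
Here $a_l$ and $\varrho$ are analytic, $a_r=\gamma_{ij}b_i(0)q$, and
$$\int_0^1a_l(\sigma)\sigma^m\,d\sigma=0\qquad(0\le m<l).\tag{A.4}$$
If $\gamma_{ij}\ne0$, then $R_{ij}:=a_0(0)\ne0$.

*Proof.* We have $C_j^{-1}c_j(t)=p(t)+O(t^n)$. Thus $\phi_j(t,\sigma)=D(t)^{-1}C_j^{-1}c_j(t\sigma)$ is analytic and equals $p(\sigma)$ at $t=0$. The matrix $H_j(t)=\int_0^1\phi_j\phi_j^\top d\sigma$ is positive definite for $t\ge0$, and $H_j(0)=H$. With $S_{ij}=(C_j^{-1}C_i)^\top$,
$$t\,k_{ij}(t,t\sigma)=\phi_i(t,1)^\top D(t)S_{ij}D(t)^{-1}H_j(t)^{-1}\phi_j(t,\sigma).\tag{A.5}$$
The $(m,l)$ entry of $DS_{ij}D^{-1}$ is $t^{m-l}(S_{ij})_{ml}$, and $(S_{ij})_{0r}=\gamma_{ij}$. Expanding in $t$ gives (A.2) and (A.3).

For $m<n$, write $s^m=c_j(s)^\top y+O(s^n)$ with $y=C_j^{-\top}\iota_m$. Then
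$$\int_0^tk_{ij}(t,s)s^m\,ds=c_i(t)^\top y+O(t)$$
is bounded as $t\to0$. Inserting (A.3), the coefficients of the negative powers $t^{m-l}$ must vanish. This is (A.4).

Finally, $R_{ij}$ is the coefficient of $1/t$ in $b_i(t)k_{ij}(t,0)$. In the basis $b_i^{(l)}(0)/l!$, $0\le l\le r$, its last coordinate is $\gamma_{ij}q(0)$. $\square$

Fix a path $i_h\to\dots\to i_0$ of followers, and write $g=-c_{i_0}^\top\zeta_{i_0}=\sum_mg_mt^m$. Define
$$v^{(0)}=g\,1_{[0,\delta]},\qquad v^{(l)}(t)=1_{t>\delta}\int_0^tk_{i_li_{l-1}}(t,s)v^{(l-1)}(s)\,ds,\qquad I_h=\int_0^{T'}b_{i_h}v^{(h)}dt.$$

**Lemma A.2 (Contribution of one path).** For $h\ge1$, $I_h/\varepsilon_h(\delta)$ converges. If all mismatches along the path are nonzero, the limit is a nonzero linear function of $\zeta_{i_0}$.

*Proof.* Apply (A.3) to the edge $i_h\to i_{h-1}$ and write $R=R_{i_hi_{h-1}}$.

*Case $h=1$.* Here $I_1=\int_\delta^{T'}\int_0^\delta b_{i_1}(t)k_{i_1i_0}(t,s)g(s)\,ds\,dt$. By (A.2), the part $O(s^r)$ of $g$ contributes $O(\delta)$, and so does $\varrho$. The pair $(a_l,s^m)$ contributes $O(\delta\log(1/\delta))$ if $m\ge l$. If $m<l$, the substitution $t=\delta/\sigma$ shows that it contributes
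$$g_m\,\delta^{m-l+1}\int_{\delta/T'}^1\sigma^{l-m-2}U(\sigma)\,d\sigma,\qquad U(\sigma)=\int_0^\sigma a_l(y)y^m\,dy.$$
Since $U=O(\sigma^{m+1})$, replacing the lower limit by zero costs $O(\delta)$. By (A.4), $U(1)=0$. For $m\le l-2$, integration by parts leaves a multiple of $\int_0^1a_l\sigma^{l-1}d\sigma=0$. Integrating by parts also for $m=l-1$, we obtain
$$I_1\to-\sum_{l=1}^rg_{l-1}\int_0^1a_l(\sigma)\sigma^{l-1}\log\sigma\,d\sigma.\tag{A.6}$$
The coefficient of $g_{r-1}$ is $-\gamma_{i_1i_0}\hat q'(r-1)b_{i_1}(0)$, and $\hat q'(r-1)\ne0$ by (A.1). Since $\zeta_{i_0}\mapsto(g_0,\dots,g_r)$ is invertible, this case is proved.

*Case $h\ge2$.* Now $v^{(h-1)}$ vanishes on $[0,\delta]$, so
$$I_h=\int_\delta^{T'}\psi\,v^{(h-1)}ds,\qquad\psi(s)=\int_s^{T'}b_{i_h}(t)k_{i_hi_{h-1}}(t,s)\,dt.$$
The terms of (A.3) contribute to $\psi$ as follows.

* For $l\ge1$, (A.4) gives $-s^{-l}\int_0^{s/T'}\sigma^{l-1}a_l\,d\sigma$, which is a constant plus $O(s)$.
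* For $l=0$, we get $R\log(1/s)$ plus a constant plus $O(s)$.
* The remainder $\varrho$ gives a constant plus $O(s(1+|\log s|))$.

Therefore, for some vector $R'$,
$$\psi(s)=R\log(1/s)+R'+O(s^{1/2}).\tag{A.7}$$

Define $f_0=1_{[0,1]}$ and
$$f_l(x)=1_{x>1}\,x^{-n}\int_0^xq(y/x)f_{l-1}(y)\,dy.$$
By induction, $f_l=O(x^{-2})$. Let $P_l=g_0\gamma_{i_1i_0}\cdots\gamma_{i_li_{l-1}}$. For $l\ge1$ and $1<x\le T'/\delta$,
$$\delta^{lr}v^{(l)}(\delta x)=P_lf_l(x)+O(\delta^{1/2}x^{-3/2}).\tag{A.8}$$
This also follows by induction. By (A.2), the rescaled kernel is $x^{-n}(\gamma q(y/x)+O(\delta x))$. We have $\delta x=O((\delta x)^{1/2})$, and the error from the preceding step has $L^1$ norm $O(\delta^{1/2})$.

Put $\hat f_l(\mu)=\int_1^\infty x^{-\mu}f_l\,dx$. Combining (A.7) and (A.8),
$$\delta^{(h-1)r-1}I_h=P_{h-1}\Big[\big(R\log\tfrac1\delta+R'\big)\hat f_{h-1}(0)+R\,\hat f_{h-1}'(0)\Big]+o(1).\tag{A.9}$$
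Integration by parts gives $\hat f_1(\mu)=-\hat q(\mu+r-1)/(\mu+r-1)$. For $l\ge1$, Fubini's theorem gives $\hat f_{l+1}(\mu)=\hat q(\mu+r-1)\hat f_l(\mu+r)$. Thus
$$\hat f_l(\mu)=-\frac1{\mu+lr-1}\prod_{m=1}^l\hat q(\mu+mr-1).$$
By (A.1), the factor $m=1$ has a simple zero at $\mu=0$, and the other factors are positive there.

If $(h-1)r>1$, then $\hat f_{h-1}(0)=0$ and $\hat f'_{h-1}(0)\ne0$. If $(h-1)r=1$, then $h=n=2$ and $\hat f_1(0)=-3$. In both cases (A.9) shows that $I_h/\varepsilon_h$ tends to $P_{h-1}R$ times a nonzero constant depending only on $n$ and $h$. Lemma A.1 completes the proof. $\square$

**Proof of Theorem 4.1.** Iterating (3), $E_i$ equals $O(\delta)$ plus the sum of $I_h$ over the follower paths that start at $i$ and have $h\ge1$ edges. Each path is weighted by the product of its $w$'s. Under (D), $\zeta_j=0$ at depth one. In both implementations, therefore, only paths with $h\le h_i$ contribute. Since $\varepsilon_h=o(\varepsilon_{h+1})$, Lemma A.2 gives (a) and (b).

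By (A.5), (A.6) and (A.9), the entries of $L_i$ are quotients of entire functions of the model parameters. The denominators can be taken to be products of $\det G_j$ and $\det(G_jC_j)$. For (c), it thus suffices to find one team with $L_i\ne0$.

Replacing $(A,B)$ by $(UAU^{-1},UB)$ replaces $C$ by $U^{-\top}C$, so every invertible $C$ occurs. Choose two models whose matrices $C$ are the identity and the order-reversing permutation. Their mismatch is one in both directions. Assign them by the parity of the depth, and take all $\xi_j$ equal.

A contributing path with $h_i$ edges lowers the depth by exactly one at each step. All such paths therefore contribute positive multiples of the same vector. By Lemma A.2, this vector is nonzero for a suitable common value of the $\xi_j$. $\square$

**Proof of Theorem 4.2.** Here let $S_{ij}$ be computed in the original clock. Repeat the derivation of (A.5), expanding about the original time origin. For $t\ge\delta$ and $\theta=\eta/t\in[0,1]$, this gives
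$$t\,k_{ij}(t,t\sigma)=\big(p(1-\theta)+O(t)\big)^\top D(t)S_{ij}D(t)^{-1}\big(H_\theta^{-1}p(\sigma-\theta)+O(t)\big),\tag{A.10}$$
where $H_\theta=\int_{-\theta}^{1-\theta}pp^\top dy$ is uniformly positive definite.

(a) Alignment makes $S_{ij}$ lower triangular, so $|k_{ij}(t,s)|\le K/t$ for a constant $K$. Each step along a path multiplies the $L^1$ norm by at most $K\log(T'/\delta)$ and the supremum norm by at most $K$. Since $v^{(0)}$ is bounded and has $L^1$ norm $O(\delta)$, both claims follow.

(b) Let $S=S_{\alpha\beta}$, and let $\bar r\ge1$ be the largest index of a nonzero superdiagonal of $S$. Take $\xi_j=0$ except at the first follower. Only the last follower of model $\beta$ then has $\zeta_j\ne0$. Choose $\xi_1$ so that its start-up error is $g=1+O(\delta)$ on $[0,\delta]$.

By (A.10), the input error $v$ of the first follower of model $\alpha$ satisfies
$$\delta^{\bar r}v(\delta x)=f(x)+O(\delta^{1/2}x^{-3/2}),\qquad1<x\le T'/\delta,$$
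where
$$f(x)=x^{-\bar r}\sum_lS_{l,l+\bar r}(1-\theta)^l\,y_{l+\bar r}(x),\qquad y(x)=H_\theta^{-1}\int_0^{1/x}p(\sigma-\theta)\,d\sigma .$$
Here $\theta=0$ for (D) and $\theta=1/x$ for (S). Clearly $f=O(x^{-2})$.

We claim that $f\not\equiv0$. For (D), the entries of $y$ are linearly independent functions of $x$. For (S), $y=\iota_0-H_\theta^{-1}\int_0^{1-\theta}p\,d\sigma$. At $\theta=1$, the entries of $H_\theta^{-1}$ are, up to sign, those of the inverse Hilbert matrix, and these are all nonzero. So each $y_l$ with $l\ge1$ has a simple zero at $\theta=1$. The nonzero terms of $f$ vanish there to distinct orders, which proves the claim.

It follows that $\hat f(\mu)=\int_1^\infty x^{-\mu}f\,dx$ is analytic for $\operatorname{Re}\mu>-1$ and not identically zero. Let $m_0\ge0$ be its order of vanishing at zero.

After $m$ further followers of model $\alpha$, the arrival error is $\int_\delta^{T'}\psi_mv\,ds$, where
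$$\psi_0=b_\alpha,\qquad\psi_{l+1}(s)=\int_s^{T'}\psi_l(t)k_{\alpha\alpha}(t,s)\,dt.$$
By (A.5), $t\,k_{\alpha\alpha}(t,t\sigma)=k_0(\sigma)+t\,k_1(t,\sigma)$, with $k_0=p(1)^\top H^{-1}p$ and $k_1$ analytic. Expansion in Legendre polynomials gives $k_0(0)=\sum_{l<n}(-1)^l(2l+1)=(-1)^{n-1}n$.

We show by induction that
$$\psi_l(s)=\Pi_l(\log(1/s))+O(s^{1/2}),$$
where $\Pi_l$ is a vector polynomial of degree $l$ with leading coefficient $b_\alpha(0)k_0(0)^l/l!$. In the integral of $\Pi_l(\log(1/t))k_0(s/t)/t$, the constant term of $k_0$ produces an antiderivative of $k_0(0)\Pi_l$. Each other monomial of $k_0$ produces a polynomial of degree at most $l$, plus $O(s)$. The rest of the integrand is $O(t^{-1/2})$ and differs from its value at $s=0$ by $O(st^{-3/2})$. It therefore contributes a constant plus $O(s^{1/2})$.

As in (A.9), the arrival error of the last follower is consequently
$$\delta^{1-\bar r}\Big(\sum_{l=m_0}^m\frac{\hat f^{(l)}(0)}{l!}\,\Pi_m^{(l)}\big(\log\tfrac1\delta\big)+o(1)\Big).$$
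For $m>m_0$ it has exact order $\delta^{1-\bar r}\log^{m-m_0}(1/\delta)$, which diverges. $\square$

## Appendix B

**Proof of Theorem 4.3.** We have $c(t-\eta)=Uc(t)$ with $U=G^{-1}e^{A\eta}G$. Replacing $e_i$ by $U^\top e_i$ turns (4) into the same equation with unshifted coefficients. Since $U\to I$, both implementations lead to one differential equation, independent of $\delta$, with initial value $-\zeta+o(1)$ at $t=\delta$.

*Normal form.* The space $\mathcal V=\{c^\top y:y\in\mathbb R^n\}$ is invariant under differentiation. Let $\mathcal U_l$ be the space of coefficients of $t^l$ of those elements of $\mathcal V$ that are $O(t^l)$. Differentiation shows that $\mathcal U_{l+1}\subseteq\mathcal U_l$. Also,
$$\dim\mathcal U_l=\operatorname{rank}[B,\dots,A^lB]-\operatorname{rank}[B,\dots,A^{l-1}B],$$
which is the number of controllability indices $\nu_a$ exceeding $l$.

Choose orthonormal vectors $o_a$ with $\mathcal U_l=\operatorname{span}\{o_a:\nu_a>l\}$. There is then an invertible $C$ such that the rows of $C^{-1}c(t)$, indexed by $(a,l)$ with $l<\nu_a$, are $t^lo_a^\top+O(t^{l+1})$. Let $D(t)$ now have diagonal entry $t^l$ in position $(a,l)$, and put $y_i=D(t)C^\top e_i$.

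The scaling used in (A.5) transforms (4) into
$$t\dot y=\big[I\otimes J+(W-I)\otimes K(t)\big]y.\tag{B.1}$$
Here $K$ is analytic, and $J$ and $K(0)$ are block diagonal. For an index $\nu$, their blocks are $J_\nu=\operatorname{Diag}(0,\dots,\nu-1)$ and $H_\nu^{-1}\mathbf 1\mathbf 1^\top$, where $H_\nu$ is the Hilbert matrix of order $\nu$.

*Exponents.* Triangularizing $W$ shows that the eigenvalues of the bracket in (B.1) at $t=0$ are those of the matrices
$$\Lambda_{\nu,\lambda}=J_\nu+(\lambda-1)H_\nu^{-1}\mathbf 1\mathbf 1^\top .$$
The characteristic polynomial is affine in $\lambda$, because the perturbation has rank one. At $\lambda=1$ its roots are $0,\dots,\nu-1$. The identity $H_\nu J_\nu+J_\nu H_\nu+H_\nu=\mathbf 1\mathbf 1^\top$ gives $\Lambda_{\nu,0}=-H_\nu^{-1}(J_\nu+I)H_\nu$, so at $\lambda=0$ its roots are $-1,\dots,-\nu$. The characteristic polynomial is therefore $\chi_{\nu,\lambda}$.

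*Upper bound.* The function $(K(t)-K(0))/t$ is bounded, and so is $y(\delta)$. Variation of constants and Gronwall's inequality give $y(t)=O((t/\delta)^{\mu^*+\epsilon})$. Lemma 4.1 yields the stated bound on $E$.

*Lower bound.* Suppose $\chi_{\nu_a,\lambda}(\mu)=0$ with $\operatorname{Re}\mu=\mu^*\ge0$. Then $\lambda\ne0$. Since $\lambda\ne1$, also $\mu\notin\{0,\dots,\nu_a-1\}$. The left eigenvector $\ell$ of $\Lambda_{\nu_a,\lambda}$ thus has entries proportional to $1/(\mu-l)$, so $\ell_0\ne0$. Extend $\ell$ by zero to the other blocks.

Let $Ww=\lambda w$ with $w\ne0$, and take the possibly complex data $\xi=w\otimes C^{-\top}\iota_{(a,0)}$. Then $y=w\otimes\bar y$, where
$$t\dot{\bar y}=\big(J+(\lambda-1)K(t)\big)\bar y,$$
and $\bar y(\delta)$ tends to a nonzero multiple of $\iota_{(a,0)}$.

The Frobenius recursion gives the adjoint equation a formal solution
$$\psi(t)=t^{-\mu}\Big(\ell+\sum_{m\ge1}t^m\Pi_m(\log t)\Big)$$
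with polynomials $\Pi_m$ of bounded degree. Such formal solutions converge near a singular point at which the coefficient matrix has a simple pole [13, Ch. 4, Theorem 3.1]. Since $\psi^\top\bar y$ is constant,
$$|\psi(T')^\top\bar y(T')|=|\psi(\delta)^\top\bar y(\delta)|\ge K_0\,\delta^{-\mu^*}$$
for some $K_0>0$ and all small $\delta$. By Lemma 4.1, the real or the imaginary part of $\xi$ has the required property. $\square$

**Proof of Corollary 4.1.** If $\operatorname{Re}\mu\ge0$, then $|\mu-l|<|\mu+l+1|$. If $\operatorname{Re}\lambda\le1/2$, then $|\lambda|\le|1-\lambda|$. Hence $\chi_{\nu,\lambda}$ is Hurwitz whenever $\operatorname{Re}\lambda\le1/2$.

For real $\lambda\in(1/2,1)$, the roots solve
$$\mathcal B(\mu):=\prod_{l=0}^{\nu-1}\frac{\mu-l}{\mu+l+1}=-\frac{1-\lambda}\lambda .$$
For $\omega>0$,
$$\mathcal B(\mathrm i\omega)=\frac{\omega}{\sqrt{\omega^2+\nu^2}}\,e^{\mathrm i\vartheta_\nu(\omega)}.$$
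The modulus increases with $\omega$, and the argument decreases from $(2\nu-1)\pi/2$ to zero. Thus all crossings of the negative real axis by the Nyquist curve have the same direction. There are none for $\nu=1$, and otherwise the leftmost occurs at $\omega=\pm\omega_\nu$. By the argument principle, $\chi_{\nu,\lambda}$ is Hurwitz exactly when $\lambda<\rho_\nu$.

Termwise comparison gives $\vartheta_{\nu+1}((\nu+1)x)>\vartheta_\nu(\nu x)$ for $x>0$. So $\omega_\nu/\nu$ increases and $\rho_\nu$ decreases. Since $\vartheta_\nu(\nu^2/x)\to x$, we have $\omega_\nu\sim\nu^2/\pi$, which gives the asymptotic formula. The values $\rho_2$ and $\rho_3$ follow from the Routh test applied to
$$\mu^2+(3-4\lambda)\mu+2(1-\lambda),\qquad\mu^3+(6-9\lambda)\mu^2+(11-9\lambda)\mu+6(1-\lambda).$$
Finally, $\rho(W)$ is an eigenvalue of $W$ by the Perron–Frobenius theorem. All claims now follow from Theorem 4.3. $\square$

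**Proof of Theorem 4.4.** Let $\mathbf W=W\otimes I$. In the original clock, define the block diagonal matrices $X=\operatorname{Diag}(C_i^{-\top}\iota_{n-1})$ and $Y=\operatorname{Diag}(c_i(0)^\top)$. Then $YX=0$ and $Y\mathbf WX=\Gamma$.

The scaling in Lemma A.1, together with $q(1)=\kappa$ and $\eta\le t$, turns (4) into
$$t^n\dot e=(\mathcal A+O(t))e,\qquad\mathcal A=\kappa XY(\mathbf W-I),$$
uniformly in $\delta$. The nonzero eigenvalues of $\mathcal A$ are those of $\kappa Y(\mathbf W-I)X=\kappa\Gamma$. Since $\operatorname{tr}\Gamma=0$, the hypothesis implies $\gamma^*>0$.

Let $w$ be a left eigenvector of $\Gamma$ for an eigenvalue of real part $\gamma^*$. Then $w^\top Y\mathbf W\ne0$, because $w^\top\Gamma\ne0$. Since $\mathbf W-I$ is invertible and commutes with $\mathbf W$, the left eigenvector $\ell^\top=w^\top Y(\mathbf W-I)$ of $\mathcal A$ satisfies $\ell^\top\mathbf W\ne0$. In both implementations, therefore, $\ell^\top\zeta\ne0$ for $\xi$ outside a proper subspace. For such $\xi$, the vector $\zeta$ has a nonzero component in the spectral subspace of $\mathcal A$ belonging to the real part $\kappa\gamma^*$.

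Choose $a<\kappa\gamma^*$ above the real parts of all the remaining eigenvalues. Solve Lyapunov equations for $\mathcal A-aI$ on this subspace and on its invariant complement. This gives positive definite forms $V_+$ and $V_-$ on the two subspaces, which increase and decrease, respectively, along the flow of $\mathcal A-aI$.

For small $\epsilon>0$, the form $V=V_+-\epsilon V_-$ satisfies $V(\zeta)>0$, and $\dot V-2aV$ is positive definite along $\dot e=\mathcal Ae$. Hence there is $t_0>0$, independent of $\delta$, such that $t^n\dot V\ge2aV$ along (4) on $[\delta,t_0]$. Integration gives
$$V(e(t_0))\ge V(\zeta)\exp\Big(\frac{2a}{n-1}\big(\delta^{1-n}-t_0^{1-n}\big)\Big).$$
For any $a>\kappa\gamma^*$, a positive definite Lyapunov form gives the corresponding upper bound. The transition matrix from $t_0$ to $T'$ and its inverse are bounded uniformly in $\delta$. Letting $a\to\kappa\gamma^*$ and using Lemma 4.1 proves the limit.

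Now suppose $\mathcal G$ has a cycle and no two followers observe each other. Then $\operatorname{tr}\Gamma^2=0$. If all eigenvalues of $\Gamma$ were on the imaginary axis, they would all be zero. It therefore suffices to show that $\operatorname{tr}\Gamma^m\ne0$ generically, where $m$ is the length of a shortest cycle. This trace is a quotient of entire functions of the models, so one example is enough.

Start with models for which $\gamma_{ij}\ne0$ whenever $i\ne j$. This condition is generic, by the example in the proof of Theorem 4.1. Fix a shortest cycle, and multiply the first column of $C_i$ by $\epsilon$ for every $i$ off that cycle. This multiplies the corresponding rows of $\Gamma$ by $\epsilon$ and leaves the other rows unchanged. A shortest cycle has no chords. As $\epsilon\to0$, $\operatorname{tr}\Gamma^m$ therefore tends to $m$ times the product of $w_{ij}\gamma_{ij}$ around the cycle, which is nonzero. $\square$
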